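# Tight Bounds for Approximate Counting with a MAP Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the size of a set, or a partition function, can be estimated from polynomially many calls to a MAP solver that accepts unary perturbations. For a set $X\subseteq\{-1,1\}^n$ and $Q$ calls, with $\log n\ll\log Q\ll n$, the best approximation ratio for $\log|X|$ is $(1+o(1))\pi\sqrt{n/(96\log Q)}$. A new algorithm attains it, improving the guarantee of random weighting by a factor of four. For sets of exponential size, we find the exact threshold at which two growth rates can be told apart. For the log-partition function, we find the optimal additive error and show that Gumbel perturbations attain it. Improving on either of the last two limits is NP-hard, even for explicit models whose MAP problem is solvable in polynomial time.

## 1 Introduction

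Learning and inference in structured probabilistic models require sums over exponentially many configurations. These sums can be hard even when the best configuration, the maximum a posteriori (MAP) assignment, is easy to find. Solvers based on cuts, matchings or matroid intersection remain efficient when the unary potentials are changed. It is therefore natural to estimate the sum by solving MAP problems with perturbed unary potentials (Barvinok, 1997; Papandreou and Yuille, 2011).

Barvinok and Samorodnitsky (2007) estimate the size of a set family by its expected maximum weight under random weights, and single out the logistic law as the best weight distribution. Hazan and Jaakkola (2012) show that unary Gumbel perturbations bound the log-partition function from above. Later work gives concentration results and further bounds (Hazan et al., 2019; Balog et al., 2017; Kuck et al., 2018). Hashing methods reach a constant factor (Stockmeyer, 1983; Ermon et al., 2013), but their parity constraints can destroy the tractability of MAP.

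These analyses concern particular estimators, and they leave two questions open. First, an algorithm could choose its perturbations adaptively and use the returned configurations in any way. How accurate can such an algorithm be? Second, an algorithm could inspect the model itself. Does tractable MAP inference then imply a better approximation?

In this paper we answer both questions with sharp constants. For the additive error in the log-partition function, and for the growth rate of a set, no algorithm with subexponentially many calls improves on one Gumbel-perturbed call to leading order. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm that reads the model does so either. For the approximation ratio of $\log|X|$, we give a better algorithm, halfspace search, and prove that it is optimal. We are not aware of earlier lower bounds for general algorithms that match the known guarantees in any of these tasks.

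## 2 Problem Formulation

We consider $n$ variables with $k\ge2$ values each. Constants may depend on $k$, and logarithms are natural. A *model* is a function $\theta:[k]^n\to\mathbb R\cup\{-\infty\}$ that is not identically $-\infty$. Its partition function is $Z(\theta)=\sum_x e^{\theta(x)}$. We identify a nonempty set $X$ with the model that is $0$ on $X$ and $-\infty$ elsewhere, so that $Z=|X|$.

A *field* is a function $u(x)=\sum_i u_i(x_i)$, where each $u_i\in(\mathbb R\cup\{-\infty\})^k$ has a finite entry. Given $u$, the *MAP oracle* returns
$$M_\theta(u)=\max_x\ \theta(x)+u(x),$$
together with a maximizer when this value is finite.

Entries equal to $-\infty$ clamp variables, so the oracle can evaluate $\theta$. It can also list $X\cap\{u\ge\tau\}$ by depth-first search over prefixes, using one call plus at most $kn$ calls per listed point (Lawler, 1972). For sets, $-\infty$ can be replaced by a sufficiently negative number, so finite fields suffice.

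Algorithms may be randomized and adaptive. They make at most $Q$ calls, and must succeed with probability $2/3$ for every model and every tie-breaking rule. We study three tasks:

* **Additive estimation.** Estimate $\log Z(\theta)$ within a given error.
* **The $(\alpha,\beta)$-gap problem**, for $0<\alpha<\beta<\log k$. Decide whether $|X|\le e^{\alpha n}$ or $|X|\ge e^{\beta n}$. Any answer is accepted in between.
* **$R$-approximation.** Output $\hat s$ with $\log|X|\le\hat s\le R\log|X|$. For $k=2$, let $R^*(n,Q)$ be the infimum of the achievable ratios.

## 3 Counting by Random Perturbation

We briefly review the existing approach. Write $\operatorname{lse}(v)=\log\sum_j e^{v(j)}$ and $\operatorname{softmax}(v)=e^{v-\operatorname{lse}(v)}$. A *Gumbel vector* $\gamma\in\mathbb R^k$ has independent Gumbel entries of mean $0$ and variance $\pi^2/6$. For every $v$,
$$\max_j\,[v(j)+\gamma(j)]-\operatorname{lse}(v)\quad\text{has the law of }\gamma(1).\tag{1}$$

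A *Gumbel field* $g$ consists of $n$ independent Gumbel vectors. Let $U(\theta)=\mathbb E\,M_\theta(g)$. Then
$$\log Z(\theta)\le U(\theta),\qquad \operatorname{Var}M_\theta(g)\le \pi^2n/6.\tag{2}$$
The variance bound follows from (1) and the Efron–Stein inequality. The first bound is due to Hazan and Jaakkola (2012), and for binary sets to Barvinok and Samorodnitsky (2007).

We recall a proof, since we will need it again. Choose $x_1,x_2,\dots$ in turn. Let $p_i$ be the conditional law of the $i$th variable under $e^\theta/Z$ given $x_1,\dots,x_{i-1}$, and let $x_i$ maximize $g_i(j)+\log p_i(j)$. Then
$$\theta(x)+g(x)=\log Z+\sum_i\max_j\,[g_i(j)+\log p_i(j)],\tag{3}$$
and each summand has conditional mean zero by (1).

## 4 Algorithms

We first find the accuracy of the Gumbel estimator and show that it is optimal for the first two tasks. We then give an optimal algorithm for the third.

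### 4.1 Gumbel estimator

Define
$$\varphi(t)=\mathbb E\operatorname{lse}(t\gamma),\qquad c_k=\varphi(1)-\log k,\qquad \Psi(\alpha)=\inf_{t>0}\,\big[\varphi(t)-t(\log k-\alpha)\big].$$
We have $c_2=1-\log2$, $c_k=\log\log k+O(1)$ as $k\to\infty$, and $\alpha<\Psi(\alpha)<\log k$. These facts and the next lemma are proved in Appendix A. The lemma is a routine exponential-moment bound, of the kind used in the two papers just cited.

**Lemma 1.** *For every $t>0$, $\;U(\theta)\le t\log Z(\theta/t)+n(\varphi(t)-t\log k)$. In particular, $U(\theta)\le\log Z(\theta)+c_kn$, and $U(X)\le\Psi(\alpha)n$ whenever $|X|\le e^{\alpha n}$.*

**Theorem 1.**

*(a) The average of $5n$ independent values $M_\theta(g)$, minus $c_kn/2$, estimates $\log Z$ within $c_kn/2+1$.*

*(b) If $\beta>\Psi(\alpha)$, one call solves the $(\alpha,\beta)$-gap problem for large $n$.*

*Proof.* Apply Chebyshev's inequality with (2) and Lemma 1. In (a) the variance is at most $\pi^2/30<1/3$. In (b), compare $M_X(g)$ with $(\beta+\Psi(\alpha))n/2$. ∎

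### 4.2 Geometrical interpretation of the MAP oracle

Represent configurations by their indicator vectors. The oracle then reports supporting hyperplanes of the upper convex hull of the points $(x,\theta(x))$. Choi et al. (2016) limit an additive oracle in the plane by placing a label where the hull conceals it. Here every configuration is visible from some direction, so we can only hide one from most directions, as in lower bounds for the radii of convex bodies (Brieden et al., 2001).

Let
$$\Lambda(u)=\sum_i\big(\operatorname{lse}(u_i)-\log k\big).$$
For a Gumbel field $g$, consider the product model $g(x)-n\log k$. By (1), its expected response to any fixed $u$ is $\Lambda(u)$. Its expected log-partition function is $c_kn$. The next lemma, proved in Appendix B, gives a model with equally large responses and a much smaller partition function.

**Lemma 2.** *For every $n$ there is an integer-valued model $\theta_0$ with $\log Z(\theta_0)\le C\log 2n$ and $M_{\theta_0}(u)\ge\Lambda(u)$ for every field $u$.*

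We will hide a product model behind $\theta_0$ and apply the following standard argument.

**Lemma 3.** *Fix a model $\theta_0$ and an oracle for it, and let $\theta_1$ be a random model. Suppose that:*

*(i) for every field, the answer for $\theta_0$ is valid for $\theta_1$ with probability at least $1-1/(10Q)$;*

*(ii) with probability at least $9/10$, no output is correct for both models.*

*Then no algorithm with $Q$ calls solves the task.*

*Proof.* Let the oracle for $\theta_1$ copy the answer for $\theta_0$ whenever it is valid. Run the algorithm on both models with the same coins. The queries made on $\theta_0$ are independent of $\theta_1$, so the runs coincide with probability at least $9/10$. Both runs are therefore correct with probability at most $2/10$. Success probability $2/3$ would make this at least $1/3$. ∎

### 4.3 Limitation of the MAP oracle

Both parts of Theorem 1 are tight (see Appendix B for the proof).

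**Theorem 2.**

*(a) No algorithm with $Q$ calls estimates $\log Z$ with error less than $c_kn/2-C\sqrt{n\log 2Q}$.*

*(b) If $\beta<\Psi(\alpha)$, the $(\alpha,\beta)$-gap problem requires $e^{\Omega(n)}$ calls.*

For binary variables and $Q=e^{o(n)}$, the best approximation factor for $Z$ is thus $(e/2)^{n/2+o(n)}$, or about $1.166^n$. Since $\Psi(\log2-\frac12)=\frac12$, separating $|X|\le1.22^n$ from $|X|\ge1.64^n$ takes exponentially many calls.

The theorem also covers perturbations on a fixed partition into blocks of constant size $B$. Treating a block as one variable gives the optimal error $(\log B+O(1))\,n/(2B)$.

### 4.4 Limitation of tractable models

Theorem 2 still allows an algorithm to do better by reading the model. A *tractable family* assigns to each input string a model on polynomially many variables. We require one deterministic polynomial-time algorithm that, given the string and a rational field, answers the MAP query exactly. The next theorem is proved in Appendix C.

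**Theorem 3.**

*(a) For every $\epsilon>0$, there is a tractable family for which it is NP-hard to distinguish $\log Z\le\epsilon n$ from $\log Z\ge(c_k-\epsilon)n$.*

*(b) If $\beta<\Psi(\alpha)$, there is a tractable family of sets for which the $(\alpha,\beta)$-gap problem is NP-hard.*

The estimator of Theorem 1, with its fields rounded to rationals, runs in polynomial time on every tractable family. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the quantities $c_k/2$ and $\Psi$ are therefore exact computational thresholds as well.

### 4.5 Halfspace search

Now let $X\subseteq\{-1,1\}^n$, $L=\log Q$ and $\rho=\pi\sqrt{n/6}$. Let $\xi\in\mathbb R^n$ have independent entries distributed as $(\gamma(1)-\gamma(2))/2$. Their variance is $\sigma^2=\pi^2/12$, so $\rho=\sigma\sqrt{2n}$.

Random weighting gives $\log|X|\le U(X)\le\rho\sqrt{\log|X|}$ (Appendix A). If small sets are listed exactly, this yields the ratio $(1+o(1))\rho/\sqrt L$.

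To do better, we count the points of $X$ in random halfspaces. This follows the pattern of counting by hashing, with the hash cells replaced by filters like those of Becker et al. (2016). A small set has few points per halfspace on average. A large set has very many points in a rare halfspace, and the budget lets us find one.

---

**Algorithm 1** Halfspace search

**Input:** budget $Q$ and $\epsilon\in(0,\frac12)$.

**Initialize:** $a_0=\lfloor L/2\rfloor$, $\;a_1=\lceil n^{3/4}L^{1/4}\rceil$, $\;N=\lceil ne^{(1-\epsilon)L}\rceil$, $\;\hat a=a_0$.

1. List $X$, stopping after more than $e^{a_0}$ points. If the list ends sooner, **return** $\log|X|$.
2. **For** $a=a_0+1,\dots,a_1$:
   * Set $\tau_a=(1+\epsilon)\rho\sqrt a$ and draw $N$ independent copies of $\xi$.
   * List $X\cap\{\langle\xi,x\rangle\ge\tau_a\}$ for each copy, stopping if the total count, with repetitions, reaches $n^2N$.
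   * If it does, *accept* $a$ and set $\hat a\gets a$.
3. **Return** $R\hat a$, where $R=\dfrac{(1+\epsilon)^3\rho}{4(1-\epsilon)\sqrt L}$.

---

**Theorem 4.** *Suppose $L/\log n\to\infty$ and $L/n\to0$. For fixed $\epsilon$ and large $n$, halfspace search is an $R$-approximation with at most $Q$ calls. Moreover,*
$$R^*(n,Q)=(1+o(1))\frac{\rho}{4\sqrt L}=(1+o(1))\,\pi\sqrt{\frac{n}{96\log Q}}.$$

The upper bound is proved in Appendix D and the lower bound in Appendix E.

Since the theorem holds along every such sequence, for each $\epsilon$ there is a $C$ such that the formula is accurate within $1\pm\epsilon$ whenever $C\log n\le L\le n/C$. In particular, the optimal ratio with a sufficiently large polynomial budget is $\Theta(\sqrt{n/\log n})$.

## 5 Summary

We have found what efficient MAP inference with unary perturbations guarantees about counting. Gumbel perturbations are optimal to leading order for the log-partition function and for the growth rate of a set, both among oracle algorithms and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, among polynomial-time algorithms. For the approximation ratio of $\log|X|$ over binary variables, halfspace search is optimal among oracle algorithms. These are worst-case statements over all models, or all tractable families. Particular classes, such as bipartite matchings, admit better algorithms that use further structure.

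## Appendix A. Details of the Gumbel estimator

Let $\gamma,\gamma'$ be independent Gumbel vectors. Evaluating $\mathbb E\max_j[t\gamma(j)+\gamma'(j)]$ by (1), once conditionally on each vector, gives
$$\varphi(t)=t\,\varphi(1/t).\tag{4}$$
This symmetry is why the upper and lower bounds meet.

**Proof of Lemma 1.** Put $q_i=\operatorname{softmax}(g_i/t)$. Then
$$\frac{M_\theta(g)}t\le\sum_i\operatorname{lse}(g_i/t)+\log\sum_xe^{\theta(x)/t}\prod_iq_i(x_i).$$
The $q_i$ are independent and $\mathbb E q_i(j)=1/k$. By Jensen's inequality, the right side has expectation at most $n\varphi(1/t)+\log Z(\theta/t)-n\log k$. Multiply by $t$ and use (4). The special cases follow by taking $t=1$, and by noting that $Z(\theta/t)=|X|$ for a set. ∎

**Properties of $\Psi$.** The function $\varphi$ is smooth and strictly convex, with $\varphi'(0)=0$ and $\varphi'(\infty)=\mathbb E\max_j\gamma(j)=\log k$. For $0<\alpha<\log k$, the infimum defining $\Psi(\alpha)$ is therefore attained where $\varphi'(t)=\log k-\alpha$, and it is below $\varphi(0)=\log k$. Jensen's inequality and (4) give $\varphi(t)>\max(1,t)\log k$, which implies $\Psi(\alpha)>\alpha$. As an infimum of affine functions, $\Psi$ is concave, and hence continuous on $(0,\log k)$.

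**Binary variables.** The first entry of $\operatorname{softmax}(\gamma)$ is uniform on $[0,1]$. Its logarithm has mean $-\varphi(1)$, so $\varphi(1)=1$ and $c_2=1-\log2$. Differentiating (4) gives $\varphi'(1)=\frac12$, so $\Psi(\log2-\frac12)=\frac12$. Finally,
$$\varphi(t)-t\log2=t\,\mathbb E\log\cosh(\xi_1/t)\le\sigma^2/(2t).$$
Optimizing $t$ in Lemma 1 gives $U(X)\le\rho\sqrt{\log|X|}$.

**Large $k$.** Write $e^{\gamma(j)}=e^{-\gamma_E}/E_j$, with $E_j$ standard exponential and $\gamma_E$ Euler's constant. The order statistics have the representation $E_{(j)}=\sum_{l\le j}G_l/(k-l+1)$, with independent standard exponentials $G_l$. Hence
$$\mathbb E[E_{(1)}/E_{(j)}]\le1/j,\qquad \mathbb EE_{(j)}\le j/(k-j+1).$$
We also have
$$\operatorname{lse}(\gamma)=\max_j\gamma(j)+\log\sum_j\frac{E_{(1)}}{E_{(j)}}=-\gamma_E+\log\sum_j\frac1{E_{(j)}}.$$
Apply Jensen's inequality to each expression, noting that the last is convex in $(E_{(j)})_j$. With $H_k=\sum_{j\le k}1/j$, this gives $\log(H_k-1)-\gamma_E\le c_k\le\log H_k$.

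## Appendix B. Proof of the limitation of the MAP oracle

### B.1 Proof of Lemma 2

We use independent energies, as in the random energy model (Derrida, 1981).

Given $u$, let $q_i=\operatorname{softmax}(u_i)$. Round each entry down to a multiple of $1/(2kn)$, and let $\tilde q$ be the product of the rounded vectors. Its total mass is at least $(1-\frac1{2n})^n\ge\frac12$. There are at most $J=(2kn+1)^{kn}$ possible $\tilde q$.

Let $E_x$, for $x\in[k]^n$, be independent standard exponentials, and put $T=2\log4J$. The variable $\min_xE_x/\tilde q(x)$ is exponential with rate at least $\frac12$. By a union bound, with probability at least $3/4$ it is at most $T$ for every $\tilde q$. On this event the model $e^{\theta_0(x)}=Tk^{-n}/E_x$ satisfies, for every $u$,
$$M_{\theta_0}(u)-\Lambda(u)=\log\max_x\frac{T\prod_iq_i(x_i)}{E_x}\ge0.$$

With probability at least $3/4$, all $E_x\ge k^{-n}/4$. Also
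$$\mathbb E\big[E_x^{-1}\mathbf 1\{E_x\ge k^{-n}/4\}\big]\le1+\log(4k^n).$$
By Markov's inequality, with probability at least $3/4$ the average of these truncated variables is at most four times this bound.

The three events have a common outcome, and for it $Z(\theta_0)\le4T(1+\log(4k^n))$. Rounding $\theta_0$ up to integers preserves the bound on $M_{\theta_0}$ and adds at most $1$ to $\log Z$. ∎

### B.2 Proof of Theorem 2(a)

Take $\theta_0$ from Lemma 2. For a Gumbel field $g$ and a number $s$, put
$$\theta_g(x)=s+g(x)-\sum_i\operatorname{lse}(g_i),\qquad\theta_1=\max(\theta_0,\theta_g).$$
Then $\log Z(\theta_1)\ge\log Z(\theta_g)=s$.

Fix a field $u$ and let
$$W_i=\max_j[g_i(j)+u_i(j)]-\operatorname{lse}(u_i)-\operatorname{lse}(g_i).$$
These variables are independent and nonpositive. By (1), $\mathbb EW_i=-\varphi(1)$ and $\mathbb EW_i^2\le V$, where $V=(\pi/\sqrt6+\|\operatorname{lse}(\gamma)\|_{L^2})^2$. Consequently,
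$$M_{\theta_g}(u)-\Lambda(u)=s-c_kn+\sum_i(W_i-\mathbb EW_i).$$

Since $e^y\le1+y+y^2/2$ for $y\le0$, we have $\mathbb Ee^{\lambda(W_i-\mathbb EW_i)}\le e^{\lambda^2V/2}$ for $\lambda\ge0$. Choose $s=c_kn-\sqrt{2nV\log10Q}$. By Chernoff's bound, with probability at least $1-1/(10Q)$,
$$M_{\theta_g}(u)<\Lambda(u)\le M_{\theta_0}(u).$$
In that case the answer for $\theta_0$ is valid for $\theta_1$. Lemma 3 rules out every error below $(s-C\log2n)/2$. ∎

### B.3 Proof of Theorem 2(b)

We take superlevel sets of two similar models. We build them from finitely many pieces, so that Appendix C can use the same construction. Throughout, $n$ is large.

**Parameters.** Choose a rational $\alpha'\in(0,\alpha)$ with $\Psi(\alpha')>\beta$. The corresponding minimizer $t_0$ satisfies $\varphi'(t_0)=\log k-\alpha'$ and $\Psi(\alpha')=\varphi(t_0)-t_0\varphi'(t_0)$. Choose $t$ slightly above $t_0$, and then a rational $\delta>0$, so that
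$$\alpha'+2\delta\le\alpha,\qquad\varphi'(t)\ge\log k-\alpha'+6\delta,\qquad\varphi(t)-t\varphi'(t)\ge\beta+4\delta.\tag{5}$$
Fix a rational $\kappa\in[\log k+2\delta,\log k+3\delta]$.

For $v\in\mathbb R^k$, let $m(v)$ be the mean of $v$ under $\operatorname{softmax}(tv)$, and let $h(v)$ be the entropy of that distribution. Then $\mathbb Em(\gamma)=\varphi'(t)$ and $\mathbb Eh(\gamma)=\varphi(t)-t\varphi'(t)$.

**A finite alphabet.** There are $r$ and rational vectors $(v_b)_{b\in\mathbb F_2^r}$ such that, for uniform $b$,
$$\mathbb E_b\max_j[v_b(j)+w(j)]\le\operatorname{lse}(w)+\delta\quad\text{for every }w,\tag{6}$$
$$\mathbb E_bf(v_b)\ge\mathbb Ef(\gamma)-\delta\quad\text{for }f\in\{\operatorname{lse},m,h\}.\tag{7}$$
Indeed, uniform laws on $2^r$ rational vectors approximate the law of $\gamma$ arbitrarily well in Wasserstein-1 distance. The functions in (6) are all 1-Lipschitz in the maximum norm. The three functions in (7) are continuous with at most linear growth. Let the integer $D\ge1$ bound all $|v_b(j)|$ and $|f(v_b)|$.

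**The visible model.** Choose a constant $B$ with $C\log2B\le\delta B$. Split the variables into blocks of size $B$, the last possibly shorter. Let $\theta_0$ be the sum over blocks of the models from Lemma 2. Then $M_{\theta_0}\ge\Lambda$ and $\log Z(\theta_0)\le\delta n+O(1)$.

Let $D_0$ bound the difference between any two values of a block model, and define
$$X_0=\{x:\theta_0(x)\ge-\alpha'n-D_0\}.$$
Then $|X_0|\le Z(\theta_0)e^{\alpha'n+D_0}\le e^{\alpha n}$.

**The hidden models.** For a word $\omega\in(\mathbb F_2^r)^n$, define
$$\theta_\omega(x)=\sum_iv_{\omega_i}(x_i)-\kappa n,\qquad Y_\omega=\{x:\theta_\omega(x)\ge-\alpha'n\}.$$
Call $\omega$ *balanced* if $\frac1n\sum_if(v_{\omega_i})\ge\mathbb E_bf(v_b)-\delta$ for each $f$ in (7). A balanced word satisfies
$$\log Z(\theta_\omega)\ge(c_k-5\delta)n,\qquad|Y_\omega|\ge e^{\beta n}.\tag{8}$$

The first bound is the case $f=\operatorname{lse}$. For the second, draw $x$ from $P=\prod_i\operatorname{softmax}(tv_{\omega_i})$. By (5) and (7), the mean of $\theta_\omega(x)$ is at least $(\delta-\alpha')n$, and the mean of $-\log P(x)$ is at least $(\beta+2\delta)n$. Both variances are $O(n)$. So with probability at least $\frac12$, we have $x\in Y_\omega$ and $P(x)\le e^{-(\beta+\delta)n}$. This gives $|Y_\omega|\ge\frac12e^{(\beta+\delta)n}$.

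**Exposure.** Given a field $u$, shift each $u_i$ to have maximum $0$, and put
$$f_i(b)=\max_j[v_b(j)+u_i(j)]\in[-D,D].$$
Say that $u$ *exposes* $\omega$ if $\sum_i\big(f_i(\omega_i)-\mathbb E_bf_i(b)\big)\ge\delta n$. If it does not, then (6) and the choice of $\kappa$ give
$$M_{\theta_\omega}(u)<\Lambda(u)\le M_{\theta_0}(u).\tag{9}$$
The shifts affect all three terms equally.

**Lemma 4.** *For every finite field $u$, there are $\lambda>0$ and $x^0\in X_0$ such that $\max_{Y_\omega}u\le u(x^0)$ for every $\omega$ not exposed by $\lambda u$. For rational $u$, they can be computed in polynomial time.*

*Proof.* On each block, the maximum of $\theta_0+\lambda u$ is a piecewise linear function of $\lambda\ge0$ with at most $k^B$ pieces. Increase $\lambda$ from $0$, and at each breakpoint switch one block at a time. This gives a sequence of $O(n)$ configurations, each maximizing $\theta_0+\lambda u$ for its value of $\lambda$.

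The first configuration has $\theta_0\ge\Lambda(0)=0$. The last maximizes $u$ over $[k]^n$. Consecutive values of $\theta_0$ differ by at most $D_0$.

If every configuration in the sequence has $\theta_0>-\alpha'n$, take the last one as $x^0$, with $\lambda=1$. Otherwise take the first one with $\theta_0(x^0)\le-\alpha'n$, together with its $\lambda>0$. It lies in $X_0$. If $\lambda u$ does not expose $\omega$ and $y\in Y_\omega$, then by (9),
$$\lambda u(y)-\lambda u(x^0)<\theta_0(x^0)-\theta_\omega(y)\le0.\qquad∎$$

To finish, draw $\omega$ uniformly. It is balanced with probability tending to one. By Hoeffding's inequality, a fixed field exposes it with probability at most $e^{-\delta^2n/(2D^2)}$. By (8) and Lemma 4, Lemma 3 applies to $X_0$ and $X_0\cup Y_\omega$ whenever $10Q\le e^{\delta^2n/(2D^2)}$. ∎

## Appendix C. Proof of the limitation of tractable models

We index the hidden models by a list-decodable code. This way of turning a query bound into a computational one is due to Dobzinski and Vondrák (2012).

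We use the concatenation of a Reed–Solomon code with the Hadamard code (Guruswami and Sudan, 2000). For fixed $\eta>0$ and every message length, it gives an injective $\mathbb F_2$-linear map $\mathrm{Enc}$ into $\mathbb F_2^n$, computable in polynomial time, with $n$ polynomial in the message length. It has two properties:

* Every nonzero codeword has weight between $(\frac12-\eta)n$ and $n/2$.
* Given any word, all messages whose codewords agree with it in at least $(\frac12+\eta)n$ positions can be listed in deterministic polynomial time.

**Proof of Theorem 3.** Use the construction of B.3. For part (a), take any admissible $\alpha,\beta$ and also require $\delta\le\epsilon/5$. Set $\eta=\delta/(2^{r+1}D)$.

Let $F$ be a CNF formula on $\ell$ variables. We may assume that $\ell$ is large and that the zero assignment does not satisfy $F$. Regard an assignment $w$ as a polynomial in $\mathbb F_2[z]$ of degree less than $\ell$. Apply the code to polynomials of degree less than $\ell+r$, and define
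$$\omega(w)_i=\big(\mathrm{Enc}(z^jw)_i\big)_{j=0}^{r-1}\in\mathbb F_2^r.$$
With $w$ ranging over the satisfying assignments, put
$$\theta_F=\max\Big(\theta_0,\max_w\theta_{\omega(w)}\Big),\qquad X_F=X_0\cup\bigcup_wY_{\omega(w)}.$$

Regard $\chi\in\mathbb F_2^r$ as a polynomial too. By linearity, $\langle\chi,\omega(w)_i\rangle=\mathrm{Enc}(\chi w)_i$. For any functions $f_i:\mathbb F_2^r\to[-D,D]$, Fourier expansion gives
$$\sum_i\big(f_i(\omega(w)_i)-\mathbb E_bf_i(b)\big)=\sum_{\chi\ne0}\sum_i\hat f_i(\chi)(-1)^{\mathrm{Enc}(\chi w)_i},\qquad|\hat f_i(\chi)|\le D.\tag{10}$$

*The gap.* If $F$ is unsatisfiable, then $\theta_F=\theta_0$ and $X_F=X_0$. Hence $\log Z(\theta_F)\le\epsilon n$ and $|X_F|\le e^{\alpha n}$.

If $w$ satisfies $F$, then $\chi w\ne0$ for every $\chi\ne0$. When all the $f_i$ are equal, the weight property bounds the absolute value of (10) by $2^rD\cdot2\eta n=\delta n$. So $\omega(w)$ is balanced, and (8) gives $\log Z(\theta_F)\ge(c_k-\epsilon)n$ and $|X_F|\ge e^{\beta n}$.

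*Listing the exposed words.* Suppose that $u$ exposes $\omega(w)$. By (10), some $\chi\ne0$ has
$$\sum_i\hat f_i(\chi)(-1)^{\mathrm{Enc}(\chi w)_i}\ge2\eta Dn.$$
For $y$ uniform on $[-D,D]$, the mean of $\operatorname{sign}(\hat f_i(\chi)-y)$ is $\hat f_i(\chi)/D$. So for some $y$, this sign pattern agrees with $(-1)^{\mathrm{Enc}(\chi w)}$ in at least $(\frac12+\eta)n$ positions.

There are fewer than $2^r$ choices of $\chi$, and at most $n+1$ patterns for each. List decode every pattern and divide the resulting messages by $\chi$ when possible. This produces, in polynomial time, a list containing every $w$ whose word is exposed by $u$.

*Tractability.* To answer a query $u$ to $\theta_F$, form this list and keep the satisfying assignments. By (9), it suffices to compare $\theta_0$ with the corresponding models $\theta_{\omega(w)}$. The first is optimized block by block, and the others variable by variable.

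To answer a query $u$ to $X_F$, compute $\lambda$ from Lemma 4 and form the list for $\lambda u$. It suffices to maximize $u$ over $X_0$ and over $Y_{\omega(w)}$ for the listed satisfying assignments. Each of these sets is defined by one inequality, whose partial sums over blocks or variables take $O(n)$ values. Dynamic programming therefore solves each maximization exactly in polynomial time. ∎

## Appendix D. Halfspace search

In this appendix and the next, $\epsilon\in(0,\frac12)$ is fixed, $\log n\ll L\ll n$, and $n$ is large.

**Lemma 5.** *Let $s_n=o(n)$. Every nonempty $X$ with $\log|X|\le s_n$ satisfies*
$$\Pr\Big[\max_{x\in X}\langle\xi,x\rangle\ge\log|X|+(1-\epsilon)\rho\sqrt L\Big]\ge e^{-(1-\epsilon)L}.$$

*Proof.* For each $n$, take the set that minimizes the probability. Construct $x\in X$ as in (3), and subtract from each $g_i$ the average of its two entries. This gives
$$\langle\xi,x\rangle=\log|X|+S,\qquad S=\sum_iS_i,\qquad S_i=\max_{j=\pm1}\,[j\xi_i+\log p_i(j)].$$
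The $S_i$ are martingale differences, and $|S_i|\le|\xi_i|+\log2$. Hence, uniformly for $|s|\le1$,
$$\log\mathbb E[e^{sS_i}\mid\xi_1,\dots,\xi_{i-1}]=\tfrac12s^2\nu(p_i)+O(|s|^3),$$
where $\nu(p_i)$ is the conditional variance. By dominated convergence, $\nu$ is continuous. It equals $\sigma^2$ at the two point masses.

On every path, $\prod_ip_i(x_i)=1/|X|$. So for any $\delta>0$, at most $s_n/\delta=o(n)$ indices have $\min_jp_i(j)\ge\delta$. It follows that $\sum_i\nu(p_i)=(\sigma^2+o(1))n$, uniformly over paths. The exponential martingale has mean one, so for every fixed real $y$,
$$\frac1L\log\mathbb E\exp\big(y\sqrt{L/n}\,S\big)\to\frac{\sigma^2y^2}2.$$

By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6, with speed $L$), this limit implies that, for every fixed $z>0$,
$$\Pr[S>z\sqrt{nL}]\ge\exp\big(-(z^2/(2\sigma^2)+o(1))L\big).$$
Take $z=(1-\epsilon)\sigma\sqrt2$ and note that $(1-\epsilon)^2<1-\epsilon$. ∎

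**Proof of the upper bound in Theorem 4.** The algorithm makes $O(ne^{L/2}+n^4N)\le Q$ calls.

*Small sets are rejected.* Since $a\le a_1=o(n)$ and $\log\mathbb Ee^{s\xi_1}=\sigma^2s^2/2+O(s^4)$, Chernoff's bound gives $\Pr[\langle\xi,x\rangle\ge\tau_a]\le e^{-a}$ for every $x$. If $\log|X|\le a$, the expected total count is at most $N$. So $a$ is accepted with probability at most $n^{-2}$.

*Large sets are accepted.* Put
$$b(a)=\max\{\tau_a-(1-\epsilon)\rho\sqrt L,\,0\},$$
which is $o(n)$ uniformly in $a\le a_1$. Suppose $\log|X|\ge b(a)+3L+2$. Then $X$ contains $\lceil e^{3L}\rceil$ disjoint parts of size $\lceil e^{b(a)}\rceil$.

By Lemma 5, a halfspace meets each part with probability at least $p=e^{-(1-\epsilon)L}$. The fraction of parts that it meets lies in $[0,1]$ and has mean at least $p$. So this fraction is at least $p/2$ with probability at least $p/2$. In that event the halfspace contains at least $e^{2L}/2\ge n^2N$ points of $X$. Thus $a$ is rejected with probability at most $(1-p/2)^N\le e^{-n/2}$.

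*The ratio.* Suppose that step 1 does not return. With probability tending to one, neither error occurs for any $a$. Then $\hat a\le\log|X|$, and it remains to show that $\log|X|\le R\hat a$.

If $\hat a=a_1$, this holds because $Ra_1=\Omega(n(n/L)^{1/4})\ge n$. Otherwise $a=\hat a+1$ was rejected, so
$$\frac{\log|X|}a\le\rho\max\Big\{\frac{1+\epsilon}{\sqrt a}-\frac{(1-\epsilon)\sqrt L}a,\,0\Big\}+7\le\frac{(1+\epsilon)^2\rho}{4(1-\epsilon)\sqrt L}+7.$$
The last step maximizes a quadratic in $a^{-1/2}$. Since $\hat a\to\infty$ and $\rho/\sqrt L\to\infty$, this gives $\log|X|\le R\hat a$. ∎

## Appendix E. Optimality of halfspace search

We first prove two lemmas. The first is a converse to Chernoff's bound. Measure refers to the uniform distribution on $\{-1,1\}^n$.

**Lemma 6.** *If $A=\{x:\langle w,x\rangle>\tau\}$ is nonempty and has measure at most $e^{-(4+\epsilon)L}$, then some product distribution $q$ satisfies $2^nq(x)\ge e^{4L+10}$ for all $x\in A$.*

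*Proof.* By flipping signs, assume $w_i\ge0$. The hypotheses imply $0\le\tau<\sum_iw_i$. So there is $\lambda\ge0$ such that $\Delta=\langle w,x\rangle-\tau$ has mean zero under $q(x)\propto e^{\lambda\langle w,x\rangle}$.

Let $p_i=q_i(1)\in[\frac12,1)$, and let $K$ be the relative entropy of $q$ from the uniform distribution. Then
$$\log(2^nq(x))=K+\lambda\Delta(x),$$
so it suffices to show that $K\ge4L+10$.

Under $q$, the variable $\Delta$ is a sum of independent centered terms. The $i$th term takes its largest value $\mu_i=2w_i(1-p_i)$ with probability at least $\frac12$. Jensen's inequality gives $\mathbb E_q\Delta_+\ge\frac12\max_i\mu_i>0$, while $\Delta\le n\max_i\mu_i$. Hence $q(A)\ge1/(2n)$.

The variance of $\lambda\Delta$ is
$$V=\sum_ip_i(1-p_i)\log^2\frac{p_i}{1-p_i}\le CK.$$
The inequality holds because the ratio of a summand to the relative entropy of $q_i$ is continuous in $p_i$, with limits $2$ and $0$ at the endpoints.

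Increasing $\lambda$ only decreases each $p_i(1-p_i)$. So the second derivative of $\log\mathbb E_qe^{s\lambda\Delta}$ is at most $V$ for $s\ge0$. With $y=\sqrt{2CK\log4n}$, Chernoff's bound gives $q(\lambda\Delta>y)\le1/(4n)$.

The set $A\cap\{\lambda\Delta\le y\}$ thus has $q$-probability at least $1/(4n)$, and measure at least $e^{-K-y}/(4n)$. Therefore
$$(4+\epsilon)L\le K+\sqrt{2CK\log4n}+\log4n.$$
Since $L\gg\log n$, this forces $K\ge4L+10$. ∎

The hidden set is a weighted Hamming ball. Draw $z$ uniformly from $\{-1,1\}^n$, and draw independent exponential weights $d_i$ of mean $2$. Define
$$d(x)=\sum_{i:\,x_i\ne z_i}d_i,\qquad Y=\{x:d(x)\le L\}.$$

**Lemma 7.**

*(a) Every fixed $A$ as in Lemma 6 meets $Y$ with probability at most $e^{-L-5}$.*

*(b) With probability tending to one, $\log|Y|\ge(1-\epsilon)\rho\sqrt L$.*

*Proof.* (a) We claim that for all $y_1,y_{-1}\ge0$,
$$\mathbb E\max\{y_{z_i},\,e^{-d_i}y_{-z_i}\}\le\sqrt{(y_1^2+y_{-1}^2)/2}.\tag{11}$$
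By symmetry and scaling, take $y_1=1$ and $y_{-1}=y\le1$. Since $\Pr[e^{-d_i}\le s]=\sqrt s$, the left side is $(2+y^{3/2})/3$. The two sides agree at $y=1$. Their derivatives are $\sqrt y/2$ and $y/\sqrt{2(1+y^2)}$, and the first is at least the second. This proves (11).

Take $q$ from Lemma 6. The variable $\max_xe^{-d(x)}\sqrt{2^nq(x)}$ is a product of $n$ independent factors. Each factor has mean at most $1$, by (11) with $y_j=\sqrt{2q_i(j)}$. If $Y$ meets $A$, the product is at least $e^{-L}e^{2L+5}$. Markov's inequality gives (a).

(b) Put $T=\pi^{-1}\sqrt{24(1-\epsilon)L/n}$, so that $T\to0$ and $nT\to\infty$. Let $p(y)=1/(1+e^y)$. Given $z$ and the weights, obtain $x$ by flipping each $z_i$ independently with probability $p(d_i/T)$. Call this conditional law $P$.

The variable $d_i/T$ has density $\frac T2e^{-Ty/2}$. With $H$ the binary entropy,
$$\int_0^\infty y\,p(y)\,dy=\frac{\pi^2}{12},\qquad\int_0^\infty H(p(y))\,dy=\frac{\pi^2}6.$$
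Under the joint law, $d(x)$ and $-\log P(x)$ are sums of $n$ independent, identically distributed terms. Their means are
$$\mathbb E\,d(x)=(1+o(1))\frac{\pi^2nT^2}{24}=(1-\epsilon+o(1))L,$$
$$\mathbb E[-\log P(x)]=(1+o(1))\frac{\pi^2nT}{12}=(\sqrt{1-\epsilon}+o(1))\rho\sqrt L.$$
Their variances are $O(nT^3)$ and $O(nT)$. Each is an $O(1/(nT))$ fraction of the squared mean.

By Chebyshev's inequality, with joint probability tending to one, $x\in Y$ and $-\log P(x)\ge(1-\epsilon)\rho\sqrt L+1$. So with probability tending to one over $z$ and the weights, this event has $P$-probability at least $\frac12$. Then $|Y|\ge\frac12e^{(1-\epsilon)\rho\sqrt L+1}$, which gives (b). ∎

**Proof of the lower bound in Theorem 4.** The visible set is a net for halfspaces, in the sense of Haussler and Welzl (1987). By Sauer's lemma, halfspaces cut out at most $2^{(n+1)^2}$ subsets of the cube. A uniform sample of $\lceil(n+1)^2e^{(4+\epsilon)L}\rceil$ points misses a given set of measure greater than $e^{-(4+\epsilon)L}$ with probability at most $e^{-(n+1)^2}$. Hence some $X_0$ with $\log|X_0|\le(4+2\epsilon)L$ meets every halfspace of measure greater than $e^{-(4+\epsilon)L}$.

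Fix a finite field $u$. The halfspace $A=\{x:u(x)>\max_{X_0}u\}$ misses $X_0$, so its measure is at most $e^{-(4+\epsilon)L}$. By Lemma 7(a), it also misses $Y$ with probability at least $1-1/(10Q)$. In that case the answer for $X_0$ is valid for $X_0\cup Y$.

Suppose that a ratio $R$ satisfies $R(4+2\epsilon)L<(1-\epsilon)\rho\sqrt L$. By Lemma 7(b), with probability tending to one, no output is an $R$-approximation for both sets. Lemma 3 therefore gives
$$R^*(n,Q)\ge\frac{1-\epsilon}{4+2\epsilon}\cdot\frac{\rho}{\sqrt L}.$$
Letting $\epsilon\to0$ here and in Appendix D completes the proof. ∎
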